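# Minimax Estimation and Inference for Multiple Change Points in Gaussian Graphical Models of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much signal is needed to locate the change points of a Gaussian graphical model to a prescribed accuracy. Suppose that $n$ observations in dimension $p$ have at most $k$ change points, at least $m\gtrsim\log(n/\alpha)$ apart. Each change alters at most $S$ entries of a well-conditioned precision matrix, by at least $\Delta$ in Frobenius norm. We give a polynomial-time algorithm, adaptive to $k,m,S$ and $\Delta$, that locates every change point with error less than $r$, with probability at least $1-\alpha$, provided that
$$m\Delta^2\gtrsim w+S\log\Big(1+\frac{p\sqrt w}{S}\Big),\qquad w=\log\frac{n}{m\alpha}+\frac mr\log\frac k\alpha .$$
We prove a matching lower bound whenever $\min\{w,(S/p)^2\log p\}=O(m)$. For sparse graphs, the result improves the rate of Wang, Liu, Zhang and Liu by a factor of order $p/\log(2k)$. When $p\ge n$, it gives a threshold for exact recovery that is free of $p$ in their normalization. The algorithm also returns simultaneous confidence intervals that are valid in finite samples.

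**Keywords:** Graphical models, Change point localization, Minimax rate, Exact recovery, Ihara zeta function.

## 1 Introduction

A Gaussian graphical model (GGM) joins two variables by an edge when the corresponding entry of the precision matrix is nonzero. For data recorded over time, this network may be reorganized at unknown dates. We consider independent observations
$$X^t\sim N\big(0,\Sigma(j)\big),\quad \Sigma(j)=\Omega(j)^{-1},\qquad \eta_{j-1}<t\le\eta_j,\quad j=1,\dots,\tilde k+1, \tag{1.1}$$
in $\mathbb R^p$, where $0=\eta_0<\dots<\eta_{\tilde k+1}=n$ and consecutive precision matrices differ. Our objectives are (a) to estimate $\tilde k\ge0$ and the locations $\eta_j$, (b) to give confidence intervals for the locations, and (c) to find the smallest signal at which a given accuracy is attainable.

For the $j$-th change, let $S_j$ be the number of nonzero entries of $\Omega(j+1)-\Omega(j)$, and set
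$$\Delta_j=\|\Omega(j+1)-\Omega(j)\|_F,\qquad m_j=\min(\eta_j-\eta_{j-1},\ \eta_{j+1}-\eta_j).$$
Write $m=\min_jm_j$, $\Delta=\min_j\Delta_j$ and $S=\max_jS_j$, and let $s\ge1$ bound the degrees of the graphs. Nodewise methods measure the jump through the regression coefficients $\theta^a_b=-\omega_{ab}/\omega_{aa}$, $b\neq a$, by
$$\kappa^2=\min_j\ \frac1p\sum_{a=1}^p\|\theta^a(j+1)-\theta^a(j)\|_2^2 .$$

The closest work is that of Wang, Liu, Zhang and Liu, cited below as WLZL. Their Theorems 3.2 and 3.5 give the error $\max_j|\hat\eta_j-\eta_j|=O_P(\kappa^{-2})$ for two refined nodewise Lasso procedures, which also estimate $\tilde k$ consistently. They extend the single change point theory of Kaul et al. (2020, 2023). Bai and Safikhani (2023) and Li et al. (2023) treat multiple changes in terms of $\Delta$. Table 1 lists these guarantees. All of these methods fit the segment parameters, so their conditions include the cost of learning the networks. Changes measured in other norms are studied by Liu, Zhang and Liu (2021), Wang, Yu and Rinaldo (2021) and Moen (2024).

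**Table 1:** Guarantees at a fixed confidence level. Here $d_0$ is the number of nonzero parameters in a segment. Our results assume $m\gtrsim\log n$, which the condition of WLZL implies.

| Result | Condition | Error |
|---|---|---|
| Kaul et al. (2020), $\tilde k=1$ | $m\kappa^2\gtrsim s^2\log^3(p\vee n)$ | $\kappa^{-2}$ |
| WLZL | $m\kappa^2\gtrsim s\log^{1+\xi}(p\vee n)$, $\ m\gg s^2\log p$ | $\kappa^{-2}$ |
| Bai and Safikhani (2023) | $m\Delta^2\gg d_0\log(p\vee n)$ | $d_0\log(p\vee n)/\Delta^2$ |
| Li et al. (2023), $\tilde k$ bounded | $m\Delta^2\gg p^4\log^2(p\vee n)$ | $\log n/\Delta^2$ |
| Corollary 3.3 | $m\Delta^2\gtrsim S\log(1+p^2/S)+\log(n/m)$ | $\log(2\tilde k)/\Delta^2$ |
| Corollary 3.4(1) | $m\kappa^2\gtrsim s\log(p\vee n)$ | $\log(2\tilde k)/(p\kappa^2)$ |
| Corollary 3.4(2), $p\ge n$ | $m\kappa^2\gtrsim s\log\big(1+\sqrt{m\log(2\tilde k)}/s\big)$ | $0$ |

Minimax theory is more developed for changes in a mean. Verzelen et al. (2023) obtain optimal detection and localization rates in one dimension. Liu, Gao and Samworth (2021) and Pilliat et al. (2023) obtain detection boundaries for sparse vectors, and our rate function has the same shape as theirs. Pilliat et al. also ask how the localization error behaves between the detection boundary and the oracle regime. Reale et al. (2027) find error exponents for dating one sparse mean break. These arguments do not transfer directly to GGMs, because the $p^2$ sample covariances are dependent and the inverse of a sparse matrix is usually dense.

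Our contributions are as follows.

(1) **Estimation.** We bound the localization error at every signal strength above the detection boundary. The dimension is unrestricted and the precision matrices need not be sparse.

(2) **Algorithm.** Our two-step procedure fits no graph and needs no knowledge of the sparsities, spacings or jump sizes.

(3) **Optimality.** We prove a matching lower bound, within the class of graphs of degree at most $s$, in a range that includes the scaling $s^2\log p=o(m)$ of WLZL.

(4) **Change point inference.** We construct finite-sample simultaneous confidence intervals whose lengths obey the same optimal bound.

Section 2 describes the method, Section 3 states the results and Section 4 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\|\cdot\|_{L^q}$ for moment norms. Throughout, $0<\alpha\le1/20$.

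## 2 Methodology

Section 2.1 defines a gain function on a local window. Section 2.2 uses it first to detect the change points and then to refine them.

Three ingredients are borrowed. Scanning covariances instead of fitting sparse parameters was proposed for regression by Cho et al. (2025) and Cho and Li (2025). Projecting on a thresholded direction learned from other observations follows Wang and Samworth (2018). Selecting the narrowest significant windows follows Baranowski et al. (2019) and Pilliat et al. (2023).

### 2.1 Gain Function Based on Thresholded Covariances

A *window* is a pair $(\tau,h)$, where $h\in\{1,2,4,\dots\}$, $\tau$ is a multiple of $h$, and $3h\le\tau\le n-3h$. Its *span* is the open interval $(\tau-3h,\tau+3h)$. Its observations are divided into

- the *training blocks* $(\tau-3h,\tau-2h]$ and $(\tau+2h,\tau+3h]$,
- the *validation blocks* $(\tau-2h,\tau-h]$ and $(\tau+h,\tau+2h]$,
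- the *core* $(\tau-h,\tau+h]$.

Let $\mathbf X_-$ and $\mathbf X_+$ be the $h\times p$ data matrices of the left and right training blocks. Let $U_a$ and $V_b$ denote the columns of
$$U=(\mathbf X_++\mathbf X_-)/\sqrt2,\qquad V=(\mathbf X_+-\mathbf X_-)/\sqrt2 .$$
With $\Pi$ the projection of $\mathbb R^h$ onto the centered ball of radius $2\sqrt h$, put $Z_{ab}=h^{-1/2}\langle\Pi U_a,\Pi V_b\rangle$.

Given a *level* $w\ge1$ and an *index* $i\in\{0\}\cup\{1,2,4,\dots,h\}$, define
$$v=w+i,\quad \lambda=12\sqrt i,\quad W_{ab}=\operatorname{sign}(Z_{ab})(|Z_{ab}|-\lambda)_+,\quad A^0=\sqrt{\frac vh}\ \frac{W+W^\top}{2\|W\|_F},$$
with $A^0=0$ if $W=0$. Obtain $A$ by clipping the eigenvalues of $A^0$ to $[-1/4,1/4]$. Then
$$\|A\|\le1/4,\qquad \|A\|_F^2\le\|A^0\|_F^2\le v/h. \tag{2.1}$$

Set $Y_t=(X^t)^\top AX^t$, and let $T_-$ and $T_+$ be the sums of $Y_t$ over the left and right validation blocks. The *gain* is $T_+-T_-$. The window is *significant at level $w$* if
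$$T_+-T_->12v\quad\text{for some index } i. \tag{2.2}$$

**Remark 2.1.** The matrix $W$ may consist mostly of noise. It only has to be slightly correlated with the jump. The threshold $\lambda$ can therefore be far below $\sqrt{\log p}$, which is how the factor $\log p$ is avoided.

### 2.2 Two-step Algorithm

**Algorithm 1.** The input is the data and $\alpha$.

**Step 1: Initial estimation.**

(a) Test every window $(\tau,h)$ at level $w_h=\log\{6n^2/(h^2\alpha)\}$.

(b) Go through the significant windows in nondecreasing order of $h$. Keep a window if its span is disjoint from all spans already kept.

(c) Let $\check\eta_1<\dots<\check\eta_{\hat k}$ be the centers of the kept windows, and set $\check\eta_0=0$ and $\check\eta_{\hat k+1}=n$.

**Step 2: Refinement.** If $\hat k\ge1$, put $L=\log(100\hat k/\alpha)$ and do the following for each $j\le\hat k$.

(a) Let $\check m_j=\min(\check\eta_j-\check\eta_{j-1},\check\eta_{j+1}-\check\eta_j)$. Let $h$ be the power of two in $(\check m_j/10,\check m_j/5]$, and let $\tau$ be a multiple of $h$ nearest to $\check\eta_j$. If $(\tau,h)$ is not a window, return $\hat\eta_j=\check\eta_j$ and $\hat r_j=n$.

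(b) Let $\hat r_j$ be the smallest $r\in\{1,2,4,\dots,h\}$ for which $(\tau,h)$ is significant at level $Lh/r$. If there is none, return $\hat\eta_j=\tau$ and $\hat r_j=h$.

(c) At that level, take the smallest index satisfying (2.2). Put $\bar Y=(T_++T_-)/(2h)$ and
$$\hat\eta_j\in\mathop{\arg\max}_{\tau-h\le l\le\tau+h}\ \sum_{t=l+1}^{\tau+h}(Y_t-\bar Y).$$

**Output:** the number $\hat k$, the estimators $\hat\eta_j$, and the intervals $\hat I_j=\{t\in\mathbb Z:|t-\hat\eta_j|<\hat r_j\}$.

One evaluation of the gain costs $O(p^3+hp^2)$ operations. The total cost is therefore $O(np^3+np^2\log^2n)$.

## 3 Theoretical Properties

Section 3.1 gives the assumptions. Section 3.2 contains the upper and lower bounds for estimation, and Section 3.3 treats inference.

### 3.1 Basic Assumptions

Define the rate function
$$\Psi_S(w)=w+S\log\big(1+p\sqrt w/S\big).$$
It increases in both $S$ and $w$, and $\Psi_S(aw)\le a\Psi_S(w)$ for $a\ge1$. Fix $M>1$, and let $C_0$ be a sufficiently large constant depending only on $M$.

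**Assumption A.** $I\preceq\Omega(j)\preceq MI$ for all $j$.

**Assumption B.** $m_j\ge C_0\log(n/\alpha)$ for all $j\le\tilde k$.

**Assumption C.** $m_j\Delta_j^2\ge C_0\Psi_{S_j}\big(\log\{n/(m_j\alpha)\}\big)$ for all $j\le\tilde k$.

Assumption A is the usual bounded eigenvalue condition (Kaul et al., 2020; Li et al., 2023), after rescaling by a known upper bound on the covariance eigenvalues. The algorithm does not use $M$. Our comparisons with WLZL are made under this condition and for centered data, as their nodewise loss has no intercept. Their sparsity parameter $s_*$ bounds every degree, so one may take $s=s_*$ in our upper bounds.

### 3.2 Main Result I: Estimation of Change Points

#### 3.2.1 Upper bounds

**Theorem 3.1 (Initial estimators).** Under Assumptions A–C, with probability at least $1-\alpha/2$, we have $\hat k=\tilde k$ and $|\check\eta_j-\eta_j|\le0.03\,m_j$ for all $j$.

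Let $r_j^*$ be the smallest real number $r\ge1$ such that
$$m_j\Delta_j^2\ \ge\ C_0\,\Psi_{S_j}\Big(\frac{m_j}{r}\log\frac{\tilde k}\alpha\Big). \tag{3.1}$$

**Theorem 3.2 (Refined estimators).** Under Assumptions A–C, with probability at least $1-\alpha$,
$$\hat k=\tilde k\qquad\text{and}\qquad|\hat\eta_j-\eta_j|<r_j^*\quad\text{for all } j .$$

In particular, $\hat\eta_j=\eta_j$ on this event whenever (3.1) holds with $r=1$.

To state the uniform version, we now treat $k,m,S,\Delta$ as bounds. Let $\mathcal P(k,m,S,\Delta)$ be the set of models (1.1) satisfying Assumption A with $\tilde k\le k$, $m_j\ge m$, $S_j\le S$ and $\Delta_j\ge\Delta$. By the properties of $\Psi$, Algorithm 1 finds $\tilde k$ and attains error less than $r$ over this class, with probability at least $1-\alpha$, if $m\ge C_0\log(n/\alpha)$ and
$$m\Delta^2\ge C_0\Psi_S(w),\qquad w=\log\frac n{m\alpha}+\frac mr\log\frac k\alpha . \tag{3.2}$$

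**Corollary 3.3 (Oracle rate).** Suppose that Assumptions A and B hold, and that for all $j$,
$$m_j\Delta_j^2\ge4C_0\big[S_j\log(1+p^2/S_j)+\log\{n/(m_j\alpha)\}\big].$$
Then, with probability at least $1-\alpha$, we have $\hat k=\tilde k$ and $|\hat\eta_j-\eta_j|\le4C_0\log(\tilde k/\alpha)/\Delta_j^2$ for all $j$.

**Corollary 3.4 (Sparse graphs).** Suppose that Assumption A holds, $\tilde k\ge1$, and all degrees are at most $s$. There are constants $C=C(M)$ and $C'=C'(M,\alpha)$ such that each of the following holds with probability at least $1-\alpha$.

(1) If $\alpha\ge1/n$ and $m\kappa^2\ge Cs\log(p\vee n)$, then $\hat k=\tilde k$ and
$$\max_j|\hat\eta_j-\eta_j|\le\frac{C\log(\tilde k/\alpha)}{p\,\kappa^2}.$$

(2) If $p\ge n$, Assumption B holds, and $m\kappa^2\ge C's\log\big(1+s^{-1}\sqrt{\log\{n/(m\alpha)\}}\big)$, then $\hat k=\tilde k$ and
$$\max_j|\hat\eta_j-\eta_j|\le\frac{m\log(\tilde k/\alpha)}{s^2\big[\exp\{m\kappa^2/(C's)\}-1\big]^2}.$$
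In particular, all change points are recovered exactly if $m\kappa^2>C's\log\big(1+s^{-1}\sqrt{m\log(\tilde k/\alpha)}\big)$.

Part (1) divides the error of WLZL by $p/\log(\tilde k/\alpha)$. It also removes their exponent $\xi$ and their condition $s^2\log p=o(m)$.

Part (2) concerns signals below their condition. Once $m\kappa^2$ exceeds a multiple of $s$, the error decays exponentially in $m\kappa^2/s$, however large $p$ is. If $m\asymp n$, a sufficiently large constant value of $m\kappa^2$ identifies $\tilde k$, whatever the degree.

#### 3.2.2 Lower bound

**Theorem 3.5 (Necessity of the signal condition).** Let $p\ge12$, $8\le S\le p^2$, $2\le k\le n/(3m)$ and $1\le r\le m$ be integers, and define $w$ by (3.2). Suppose that, for some $K\geq 1$,
$$\min\{w,\ (S/p)^2\log p\}\le Km. \tag{3.3}$$
There is $c=c(M,K)>0$ with the following property. If
$$0<\Delta^2\le c\min\{S,\ p,\ \Psi_S(w)/m\},$$
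then for every estimator there is a model in $\mathcal P(k,m,S,\Delta)$ under which
$$\mathbb P\big(\hat k=\tilde k\ \text{ and }\ |\hat\eta_j-\eta_j|<r\text{ for all }j\big)<1-\alpha .$$
The model can be chosen with all degrees at most $\lceil S/p\rceil$ and with $\sum_a\|\theta^a(j+1)-\theta^a(j)\|^2\ge\Delta^2$ for all $j$.

The term $\min\{S,p\}$ is the order of the largest possible squared jump, since Assumption A forces $\Delta_j^2\le M^2\min\{S_j,p\}$. Thus (3.2) is sharp up to a constant factor in the signal.

Taking $S=ps$ and $\Delta^2=p\kappa^2$, and using Appendix A.4 for sufficiency, shows that the threshold for graphs of degree at most $s$ and $\kappa^2\le c$ is
$$m\kappa^2\ \asymp\ \frac wp+s\log\Big(1+\frac{\sqrt w}s\Big). \tag{3.4}$$

**Remark 3.6.** For $S=ps$, condition (3.3) follows from the scaling $s^2\log p=o(m)$ of WLZL. When $m\ge\log(n/\alpha)$, it also holds for all $p$ and $S$ if $r\ge\log(k/\alpha)$, or if $k/\alpha$ is bounded. Outside (3.3) the upper bounds remain valid, but we do not claim that they are sharp.

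### 3.3 Main Result II: Inference of Change Points

**Theorem 3.7 (Simultaneous confidence intervals).** Under Assumptions A–C,
$$\mathbb P\big(\hat k=\tilde k,\ \text{ and }\ \eta_j\in\hat I_j,\ \hat r_j\le r_j^*\ \text{ for all }j\big)\ge1-\alpha .$$

Coverage requires only the detection-level Assumption C, and the jumps need not vanish. The lengths adapt to each change separately. Since the centers of confidence intervals are estimators, Theorem 3.5 shows that, within its range, no method guarantees radius $r$ at a signal of smaller order.

## 4 Summary

We have found the signal needed to locate multiple change points in a GGM to a given accuracy, and attained it adaptively in polynomial time. One formula covers detection, the oracle rate, exact recovery and the regimes between them. The results assume centered Gaussian data and a known bound on the covariance eigenvalues, and the numerical constants are not optimized. Sharp constants and a lower bound outside (3.3) are left open.

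## Appendix A: Proofs of the Upper Bounds

We use three standard facts.

**(T1)** If $X\sim N(0,\Sigma)$ with $\Sigma\preceq I$, and $A$ is symmetric with $\|A\|\le1/4$, then
$$\log\mathbb E\exp\{\pm(X^\top AX-\langle A,\Sigma\rangle)\}\le2\|A\|_F^2 .$$
This follows by diagonalizing $\Sigma^{1/2}A\Sigma^{1/2}$ and using $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$.

**(T2)** If $\xi$ is Gaussian with covariance at most $I$, $f$ is Lipschitz and $q\ge2$, then
$$\|f(\xi)-\mathbb Ef(\xi)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla f(\xi)\|\,\big\|_{L^q}$$
for an absolute constant $C$ (Pisier, 1986, Theorem 2.2).

**(T3)** If an $h\times l$ matrix has i.i.d. centered Gaussian rows with covariance at most $I$, its operator norm exceeds $\sqrt h+\sqrt l+x$ with probability at most $e^{-x^2/2}$, for $x\ge0$ (Davidson and Szarek, 2001, Theorem II.13).

We say that a window *isolates* $\eta_j$ if $|\eta_j-\tau|<h$ and its span contains no other change point.

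Let $\mathcal V(\tau,h,w)$ be the event that, for every index $i$, both $T_+$ and $T_-$ lie within $3v$ of their conditional means given the training blocks. By (T1), (2.1) and Markov's inequality, each of the four one-sided deviations has probability at most $e^{2v-3v}$. Hence
$$\mathbb P\{\mathcal V(\tau,h,w)^c\}\le\sum_{i\ge0}4e^{-w-i}\le7e^{-w}. \tag{A.1}$$

### A.1 Power of the gain function

**Lemma A.1.** There is $C_1=C_1(M)$ with the following property. Suppose that $(\tau,h)$ isolates $\eta_j$, that $2\le q\le\min(h,w)$, and that $h\Delta_j^2\ge C_1\Psi_{S_j}(w)$. Then the probability that $\mathcal V(\tau,h,w)$ holds and the window is not significant at level $w$ is at most $2e^{-q}$.

*Proof.* Write $S=S_j$, $D=\Omega(j+1)-\Omega(j)$, $\Gamma=\Sigma(j+1)-\Sigma(j)$ and $\mu=\sqrt h\,\Gamma/2$. Note that $\|\Gamma\|\le1$. The rows of $(U,V)$ are i.i.d. nondegenerate Gaussian vectors with covariance at most $I$, and $\operatorname{Cov}(U_{ta},V_{tb})=\Gamma_{ab}/2$. Below, $C$ denotes absolute constants.

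*Step 1: The covariance jump is large on the support of $D$.* Since $\Gamma=-\Sigma(j)D\Sigma(j+1)$, we have $\|\Gamma\|_F\le\Delta_j$ and
$$-\langle D,\Gamma\rangle=\|\Sigma(j)^{1/2}D\,\Sigma(j+1)^{1/2}\|_F^2\ge\Delta_j^2/M^2 .$$
Let $Q$ be the sum of $\mu_{ab}^2$ over the support of $D$. The Cauchy–Schwarz inequality and $|\Gamma_{ab}|\le1$ give
$$\frac{h\Delta_j^2}{4M^4}\le Q\le\frac{Sh}4,\qquad\|\mu\|_F\le M^2\sqrt Q. \tag{A.2}$$

*Step 2: Choice of the index.* Put $y=p\sqrt w/S$. Take $i=0$ if $y\le e$, and otherwise take the power of two with $\log y\le i<2\log y$. Set $\bar p=pe^{-2i}$. In both cases,
$$i\le2\log(1+y),\qquad \bar p\sqrt v\le Sye^{-i}\le3S\log(1+y).$$
Therefore
$$v+Si+\bar p\sqrt v\le7\Psi_S(w)\le\varepsilon^2Q,\qquad\varepsilon^2=28M^4/C_1. \tag{A.3}$$
By (A.2), $i\le\varepsilon^2h/4$. For small $\varepsilon$, the index is thus admissible and $\lambda\le\sqrt h$. For this index we study
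$$F_1=\langle\mu,W\rangle,\qquad F_2=\|W\|_F .$$

*Step 3: The mean of $F_1$.* Given $U_a$, we have $V_b\sim N(\beta U_a,\sigma^2I_h)$, where $\sigma>0$ and $\beta$ has the sign of $\mu_{ab}$. The ratio of this density at $x$ and at $-x$ is $\exp(2\beta\langle U_a,x\rangle/\sigma^2)$. Also, $W_{ab}$ is odd in $V_b$ and $W_{ab}\langle U_a,V_b\rangle\ge0$. Pairing $x$ with $-x$ shows that $\mu_{ab}\mathbb EW_{ab}\ge0$ for all $a,b$.

Next, regard $\phi(\rho)=\mathbb E\langle\Pi U_a,\Pi V_b\rangle$ as a function of $\rho=\operatorname{Cov}(U_{ta},V_{tb})$, with the variances fixed. Then $\phi(0)=0$, and Gaussian integration by parts gives
$$\phi'(\rho)=\mathbb E\langle\nabla\Pi(U_a),\nabla\Pi(V_b)\rangle .$$
The Jacobian $\nabla\Pi$ is symmetric positive semidefinite, and it equals $I_h$ inside the ball. By Markov's inequality, both vectors lie inside the ball with probability at least $1/2$. So $\phi'\ge h/2$, which gives $\mu_{ab}\mathbb EZ_{ab}\ge\mu_{ab}^2/2$.

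Discarding the entries outside the support of $D$ and using $|W_{ab}-Z_{ab}|\le\lambda$, we obtain
$$\mathbb EF_1\ge Q/2-\lambda\sqrt{SQ}\ge(1/2-12\varepsilon)Q. \tag{A.4}$$

*Step 4: The mean of $F_2$.* Let $N_{ab}=h^{-1/2}\langle U_a,V_b\rangle-\mu_{ab}$. Since $\Pi$ multiplies each vector by a scalar in $(0,1]$,
$$|W_{ab}|\le|\mu_{ab}|+(|N_{ab}|-\lambda)_+ .$$
By (T1), $\mathbb Ee^{xN_{ab}}\le e^{x^2}$ for $|x|\le\sqrt h/2$. If $\lambda\ge12$, take $x=\lambda/2$ and use $z_+^2\le2x^{-2}e^{xz}$. This gives $\mathbb E(|N_{ab}|-\lambda)_+^2\le e^{-\lambda^2/4}$. The same bound holds for $\lambda=0$, because $\operatorname{Var}(U_{ta}V_{tb})\le1$. Hence
$$\mathbb EF_2\le\|\mu\|_F+pe^{-\lambda^2/8}\le\|\mu\|_F+\bar p. \tag{A.5}$$

*Step 5: Concentration.* Both $F_1$ and $F_2$ are Lipschitz functions of $(U,V)$. Almost surely no $|Z_{ab}|$ equals $\lambda$. The gradient $H$ of either function with respect to $Z$ is then supported on $\{|Z_{ab}|>\lambda\}$. It satisfies $\|H\|_F\le\|\mu\|_F$ for $F_1$ and $\|H\|_F\le1$ for $F_2$.

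Let $J_a=\{b:|Z_{ab}|>\lambda\}$, and let $V_J$ be the submatrix of $V$ with columns in $J$. The gradient with respect to $U_a$ is
$$h^{-1/2}\,\nabla\Pi(U_a)\sum_{b\in J_a}H_{ab}\,\Pi V_b,$$
and its norm is at most $h^{-1/2}\|V_{J_a}\|\,\|H_{a\cdot}\|$. The size of $J_a$ is controlled by the same operator norm:
$$\lambda^2|J_a|\le\sum_{b\in J_a}Z_{ab}^2\le h^{-1}\|\Pi U_a\|^2\|V_{J_a}\|^2\le4\|V_{J_a}\|^2 .$$
Consequently, for every $a$,
$$\|V_{J_a}\|^2\le2\,\Xi_V,\qquad\Xi_V=\max_{J\subseteq\{1,\dots,p\}}\big(\|V_J\|^2-\lambda^2|J|/8\big)\ge0 .$$

By (T3), $\|V_J\|^2\le4h+4|J|+2g^2$ for a random variable $g$ with $\mathbb Ee^{g^2/4}\le2$. Summing over $J$ gives
$$\mathbb Ee^{\Xi_V/8}\le2e^{h/2}\big(1+e^{1/2-\lambda^2/64}\big)^p\le2e^{h/2+2\bar p}.$$
Thus $\|\Xi_V\|_{L^q}\le C(h+\bar p+q)$. The same argument applies with $U$ and $V$ interchanged. The full gradient therefore has squared norm at most $2\|H\|_F^2(\Xi_U+\Xi_V)/h$.

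Apply (T2) and Markov's inequality, and use $q\le h$. With probability at least $1-2e^{-q}$,
$$|F_1-\mathbb EF_1|\le C\|\mu\|_F\sqrt{q+\bar p},\qquad|F_2-\mathbb EF_2|\le C\sqrt{q+\bar p}.$$
By (A.3), $q+\bar p\le\varepsilon^2Q$. Combining (A.2)–(A.5) and taking $\varepsilon$ small in terms of $M$, we get on this event
$$F_1\ge\big(\tfrac12-12\varepsilon-CM^2\varepsilon\big)Q\ge\frac Q4,\qquad\sqrt v\,F_2\le\big(M^2\varepsilon+\varepsilon^2+C\varepsilon^2\big)Q\le\frac Q{40}.$$
Hence $W\ne0$ and $h\langle A^0,\Gamma\rangle=2\sqrt v\,F_1/F_2\ge20v$.

*Step 6: Clipping.* Since $(|x|-1/4)_+\le x^2$, the nuclear norm of $A^0-A$ is at most $\|A^0\|_F^2\le v/h$. As $\|\Gamma\|\le1$, it follows that $h\langle A,\Gamma\rangle\ge19v$. This is the conditional mean of the gain, so on $\mathcal V(\tau,h,w)$ the gain is at least $13v$. ∎

### A.2 Proof of Theorem 3.1

For each $j$, let $h_j^*$ be the power of two in $(m_j/200,m_j/100]$, and let $\tau_j^*$ be a multiple of it nearest to $\eta_j$. The window $(\tau_j^*,h_j^*)$ isolates $\eta_j$. Its level is at most an absolute constant times $\log\{n/(m_j\alpha)\}$. For large $C_0$, Assumptions B and C therefore allow Lemma A.1 to be applied with $q=w=w_{h_j^*}$.

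There are at most $n/h$ windows of scale $h$, and $h\le n/6$. Consider the event that all $\mathcal V(\tau,h,w_h)$ hold and all the windows $(\tau_j^*,h_j^*)$ are significant. By (A.1) and Lemma A.1, it fails with probability at most
$$9\sum_h\frac nh\,e^{-w_h}=\frac{3\alpha}2\sum_h\frac hn\le\frac\alpha2 .$$

Work on this event. A window whose span has no change point has all gains at most $6v$. So every kept span contains a change point.

The window $(\tau_j^*,h_j^*)$ is either kept, or its span meets a kept span of scale at most $h_j^*$. In both cases some kept span of scale at most $h_j^*$ lies within distance $10h_j^*<m_j$ of $\eta_j$. That span must contain $\eta_j$ and no other change point. The kept spans are disjoint, so they are in bijection with the change points, and $|\check\eta_j-\eta_j|<3h_j^*\le0.03\,m_j$. ∎

### A.3 Proof of Theorems 3.2 and 3.7

It suffices to prove Theorem 3.7 for $\tilde k\ge1$. On the event of Theorem 3.1, we have $L=\log(100\tilde k/\alpha)$ and $\check m_j/m_j\in[0.94,1.06]$. The pair chosen in Step 2(a) then satisfies
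$$0.094\,m_j<h\le0.212\,m_j,\qquad|\tau-\eta_j|\le h/2+0.03\,m_j<h. \tag{A.6}$$
At most four deterministic pairs satisfy (A.6). Each is a window isolating $\eta_j$, since $4h<m_j$.

Fix one of these windows and run Steps 2(b)–(c) on it with this deterministic $L$. We show that
$$\mathbb P\big(|\hat\eta_j-\eta_j|<\hat r_j\le r_j^*\big)\ge1-12e^{-L}. \tag{A.7}$$
A union bound over the at most $4\tilde k$ windows then costs $48\tilde ke^{-L}<\alpha/2$. This proves the theorem without any independence between the two steps.

*Validation.* The levels used belong to $\{L,2L,4L,\dots\}$. By (A.1), all the corresponding events $\mathcal V$ hold, except with probability at most $8e^{-L}$.

*Length.* If $r_j^*\ge h$, then $\hat r_j\le r_j^*$ trivially. Otherwise, let $r$ be the power of two in $(r_j^*/2,r_j^*]$. Its level satisfies
$$L\le w=Lh/r\le3(m_j/r_j^*)\log(\tilde k/\alpha).$$
By (3.1) and (A.6), $h\Delta_j^2\ge0.03\,C_0\Psi_{S_j}(w)$. Assumption B gives $L\le h$. Lemma A.1 with $q=L$ now yields $\hat r_j\le r$, except with additional probability at most $2e^{-L}$.

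*Coverage.* If no level is significant, coverage follows from $|\tau-\eta_j|<h$. Otherwise, condition on the training and validation blocks. This fixes the events $\mathcal V$ and the selected $\hat r_j$, $v$, $A$ and $\bar Y$. It does not affect the law of the core.

Let $\gamma_-=\langle A,\Sigma(j)\rangle$ and $\gamma_+=\langle A,\Sigma(j+1)\rangle$. On the events $\mathcal V$, inequality (2.2) gives
$$\min(\gamma_+-\bar Y,\ \bar Y-\gamma_-)\ge\frac{(T_+-T_-)/2-3v}{h}\ge\frac{3v}h .$$
By (T1) and (2.1), the process
$$\exp\Big\{\sum_{t=\eta_j+1}^{\eta_j+l}(\bar Y-Y_t)+\frac{lv}h\Big\},\qquad0\le l\le\tau+h-\eta_j,$$
is a nonnegative supermartingale starting at $1$.

If $\hat\eta_j\ge\eta_j+\hat r_j$, the sum is nonnegative at $l=\hat\eta_j-\eta_j$. The process then reaches $e^{\hat r_jv/h}\ge e^L$, which has probability at most $e^{-L}$ by the maximal inequality. The event $\hat\eta_j\le\eta_j-\hat r_j$ is treated in the same way, by summing $Y_t-\bar Y$ backwards from $\eta_j$. Adding the failure probabilities proves (A.7). ∎

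### A.4 Proof of Corollaries 3.3 and 3.4

Since $p\sqrt w\le w+p^2$, we have $\Psi_S(w)\le2w+S\log(1+p^2/S)$. The hypothesis of Corollary 3.3 therefore implies Assumption C, and also (3.1) with $r=\max\{1,4C_0\log(\tilde k/\alpha)/\Delta_j^2\}$. An error less than $1$ is zero, so Corollary 3.3 follows.

For Corollary 3.4, note that $S_j\le3ps$. If $\omega_a$ and $\omega_a'$ are the $a$-th rows of consecutive precision matrices, Assumption A gives
$$\|\omega_a/\omega_{aa}-\omega_a'/\omega_{aa}'\|\le(1+M)\|\omega_a-\omega'_a\| .$$
Hence $p\kappa^2\le(1+M)^2\Delta_j^2\le(1+M)^2M^2p$. We also have
$$\Psi_{3ps}(w)/p\le w/p+3s\log(1+\sqrt w/s), \tag{A.8}$$
which gives sufficiency in (3.4).

Since $\kappa$ is bounded, the hypothesis of part (1) implies Assumption B when $C$ is large. It also implies the hypothesis of Corollary 3.3, because $S_j\log(1+p^2/S_j)\le3ps\log(1+p)$. Part (1) follows.

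In part (2), let $\rho$ be the asserted error bound and put $r=\max(1,\rho)$. The signal condition and $m\tilde k\le n$ give $r\le m$. Both $\log\{n/(m\alpha)\}$ and $(m/r)\log(\tilde k/\alpha)$ then lie in $[1,C_\alpha n]$, where $C_\alpha$ depends only on $\alpha$.

On this range, $w/p\le C_\alpha$ and $s\log(1+\sqrt w/s)\ge\log2$, so the second term in (A.8) dominates up to a constant. At both values of $w$ we have $m\kappa^2\ge C's\log(1+\sqrt w/s)$, by the hypothesis and by the definition of $\rho$. For large $C'$, Assumption C and (3.1) follow from the properties of $\Psi$, and Theorem 3.2 applies. ∎

## Appendix B: Proof of the Lower Bound

### B.1 A prior on sparse precision matrices

We need a prior whose second moment has no error term growing with $p$. We obtain it from the Bethe Hessian of a random graph (Saade et al., 2014). Related links between graphical models and graph zeta functions appear in Watanabe and Fukumizu (2009) and Csikvári and Szegedy (2018).

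Let $G$ be a loopless multigraph on $p$ vertices with $e(G)$ edges, adjacency matrix $\mathbf A_G$ and degree matrix $\mathbf D_G$. For $0<u<1$, put
$$\Omega_G=I+\frac{u^2\mathbf D_G-u\mathbf A_G}{1-u^2}.$$
The non-backtracking matrix $\mathbf B_G$ is indexed by directed edges. Its $(e,f)$ entry is $1$ if $f$ starts where $e$ ends and $f$ is not the reversal of $e$, and is $0$ otherwise. The Ihara–Bass formula (Bass, 1992) states that
$$\zeta(G)^{-1}:=\det(I-u\mathbf B_G)=(1-u^2)^{e(G)}\det\Omega_G. \tag{B.1}$$

The formula needs no connectivity assumption. Indeed, $\mathbf B_G=\mathsf T^\top\mathsf S-\mathsf J$, where $\mathsf S$ and $\mathsf T$ are the start and end incidence matrices and $\mathsf J$ is edge reversal. Factor out $I+u\mathsf J$, and apply Sylvester's determinant identity with $\mathsf S\mathsf T^\top=\mathbf A_G$ and $\mathsf S\mathsf J\mathsf T^\top=\mathbf D_G$.

Given $8\le S'\le p^2$, set $\nu=\lfloor S'/8\rfloor\ge S'/16$ and $d=\lceil S'/p\rceil$. Draw a simple graph $G$ by adding $\nu$ edges one at a time. Each edge is uniform among the non-adjacent pairs whose endpoints both have degree less than $d$. At most $2\nu/d\le p/4$ vertices reach degree $d$. For $p\ge12$, the number of available pairs is therefore always at least
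$$\tfrac12\cdot\tfrac{3p}4\big(\tfrac{3p}4-1\big)-\tfrac{p^2}8\ \ge\ \tfrac{p^2}8 .$$
Let $P_0=N(0,I)$, $P_G=N(0,\Omega_G^{-1})$ and $\bar P_N=\mathbb E_GP_G^{\otimes N}$. Write $\chi^2_N=\chi^2(\bar P_N\,\|\,P_0^{\otimes N})$.

**Lemma B.1.** If $p\ge12$ and $ud\le1/8$, then $\|\Omega_G-I\|\le2ud$ and
$$\log(1+\chi_N^2)\le\min\Big\{32N\nu u^2,\ \frac{16\nu^2}{p^2}\big(e^{16Nu^2}-1\big)\Big\}.$$

*Proof.* The absolute row sums of $\Omega_G-I$ are at most $ud/(1-u)\le2ud$, which gives the norm bound.

Let $G'$ be an independent copy of $G$, and let $H$ be the multigraph containing the edges of both. Its degrees are at most $2d$, and $\Omega_H=\Omega_G+\Omega_{G'}-I\succ0$. For each of the three graphs, the series $\log\zeta=\sum_{l\ge1}u^l\operatorname{tr}(\mathbf B^l)/l$ converges and is nonnegative. The powers of $1-u^2$ in (B.1) cancel, so
$$\int\frac{dP_G\,dP_{G'}}{dP_0}=\Big(\frac{\det\Omega_G\det\Omega_{G'}}{\det\Omega_H}\Big)^{1/2}=\Big(\frac{\zeta(H)}{\zeta(G)\zeta(G')}\Big)^{1/2}\le\zeta(H)^{1/2}.$$

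The trace of $\mathbf B_H^l$ counts cyclically non-backtracking closed walks of length $l$. At its first repeated vertex, such a walk has just traversed a simple cycle $\mathcal C$, where two parallel edges count as a cycle of length two. Given $\mathcal C$, the walk is determined by

- the position of the cycle in the walk (at most $l$ choices),
- its starting vertex and direction ($2|\mathcal C|$ choices),
- the remaining steps, read cyclically (at most $(2d)^{l-|\mathcal C|}$ choices).

Therefore
$$\tfrac12\log\zeta(H)\le\sum_{\mathcal C}\frac{|\mathcal C|\,u^{|\mathcal C|}}{1-2du}\le\sum_{\mathcal C}(2u)^{|\mathcal C|}=:R,$$
and $1+\chi_N^2\le\mathbb Ee^{NR}$.

Now reveal the $2\nu$ edges of $H$ in order, and let $\mathbf A$ be the current adjacency matrix. Adding the edge $ab$ increases $R$ by at most
$$\xi_{ab}=\sum_{l\ge1}(2u)^{l+1}(\mathbf A^l)_{ab}.$$
We have $(\mathbf A^l)_{ab}\le2(2d)^{l-1}$ and $\sum_{a<b}(\mathbf A^l)_{ab}\le2\nu(2d)^{l-1}$. Since $4ud\le1/2$, it follows that
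$$\xi_{ab}\le16u^2,\qquad\sum_{a<b}\xi_{ab}\le16\nu u^2 .$$
The first inequality gives $R\le32\nu u^2$, which proves the first bound.

Each new edge is conditionally uniform on at least $p^2/8$ pairs. By convexity of the exponential on $[0,16Nu^2]$,
$$\mathbb E\big(e^{N\xi_{ab}}\mid\text{past}\big)\le1+\frac{8\nu}{p^2}\big(e^{16Nu^2}-1\big).$$
Iterating over the $2\nu$ edges proves the second bound. ∎

### B.2 Proof of Theorem 3.5

*Step 1: Calibration of the prior.* Put $\ell=\log(1+p\sqrt w/S)$ and $u=\Delta/\sqrt\nu$. We choose $S'\le S$ so that, for small $c$,
$$ud\le\min\big\{\tfrac18,\ \tfrac12(1-M^{-1/2})\big\},\qquad\log(1+\chi^2_{3m})\le w/8. \tag{B.2}$$

If $w\ge S\ell$, take $S'=\min(S,p)$. Then $d=1$ and $u^2\le16c$. The first bound of Lemma B.1 gives $\log(1+\chi_{3m}^2)\le96m\Delta^2\le192cw$, so (B.2) holds.

If $w<S\ell$, take $S'=\min(S,p\sqrt w)$ and $y=p\sqrt w/S'\ge1$. Then $S\ell\le S'\log(1+y)/\log2$, so
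$$mu^2\le32cS\ell/S'\le47c\log(1+y).$$
If $S'\le p$, then $d=1$ and $u^2\le16c$ as before, since $S'\ge\min(S,p)$. If $S'>p$, then $d\le2S'/p$. Moreover $y\le\sqrt w\le p$, because $w<S\ell\le p\sqrt w$. By (3.3),
$$u^2d^2\le\frac{188c}m\Big(\frac{S'}p\Big)^2\log(1+y)\le\frac{188c}m\min\big\{w,\ 2(S/p)^2\log p\big\}\le376cK .$$
So the first part of (B.2) holds for small $c$. The second bound of Lemma B.1 and Bernoulli's inequality then give
$$\log(1+\chi_{3m}^2)\le\frac w{4y^2}\big\{(1+y)^{2256c}-1\big\}\le564cw,$$
which completes (B.2).

We use the precision matrix $\sqrt M\,I$ as a *baseline* and $\sqrt M\,\Omega_G$ as a *perturbation*. The common factor does not affect divergences. By (B.2), both matrices satisfy Assumption A. They differ in at most $4\nu\le S$ entries, and their squared Frobenius distance is at least $2\nu u^2\ge\Delta^2$.

The degrees are at most $d\le\lceil S/p\rceil$. Each of the $2\nu$ nonzero nodewise coefficients equals $u/\{1+u^2(\deg(a)-1)\}\ge u/\sqrt2$, so their squares sum to at least $\Delta^2$.

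Suppose now that some estimator succeeds with probability at least $1-\alpha$ in all the models constructed below. One of the two terms defining $w$ in (3.2) is at least $w/2$. We derive a contradiction in each case.

*Step 2: The case $(m/r)\log(k/\alpha)\ge w/2$.* Let $\mathcal K(N)=\mathrm{KL}(\bar P_N\,\|\,P_0^{\otimes N})$. By the chain rule,
$$\mathcal K(N+1)-\mathcal K(N)=\mathbb E\,\mathrm{KL}\big(\mathcal L(X^{N+1}\mid X^1,\dots,X^N)\,\big\|\,P_0\big).$$
Dropping $X^1$ from the conditioning cannot increase the right side, by convexity of the divergence. Exchangeability then shows that $\mathcal K$ is convex. This is the usual monotonicity of conditional entropy for stationary sequences. Since $r\le m$,
$$\mathcal K(m+2r)-\mathcal K(m)\le\frac rm\,\mathcal K(3m)\le\frac rm\log(1+\chi_{3m}^2)\le\frac14\log\frac k\alpha. \tag{B.3}$$

Take $J=\lfloor k/2\rfloor$ consecutive blocks of length $4m$ at the start of the sample. Independently for each block $l$, draw a graph $G_l$ and a uniform bit $\sigma_l$. The last $m+2r\sigma_l$ observations of block $l$ follow the perturbation given by $G_l$. All other observations follow the baseline. Since $n\ge3km$, every such model lies in $\mathcal P(k,m,S,\Delta)$.

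Within a block, integrate out the graph, and let $\Lambda_N=d\bar P_N/dP_0^{\otimes N}$ be evaluated at the last $N$ observations. The likelihood ratio of $\sigma_l=1$ to $\sigma_l=0$ is $\Lambda_{m+2r}/\Lambda_m$. The corresponding divergence is thus the left side of (B.3).

The Bretagnolle–Huber inequality states that $\int\min(dP,dQ)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). So the Bayes error for each bit is at least $\frac14(\alpha/k)^{1/4}$. The blocks are independent and $Jk^{-1/4}\ge3/4$. The probability of recovering all the bits is therefore at most
$$\exp\big(-\tfrac3{16}\alpha^{1/4}\big)\le e^{-3\alpha/2}<1-\alpha,$$
where we used $\alpha\le1/20$. But an estimator with $\hat k=\tilde k$ and all errors less than $r$ determines every bit. This is a contradiction.

*Step 3: The case $\log\{n/(m\alpha)\}\ge w/2$.* Compare the baseline model with no change point to the following mixture. Draw $G$, and draw $l$ uniformly from $\{1,\dots,J'\}$, where $J'=\lfloor n/m\rfloor-2\ge n/(2m)$. Use the perturbation on $(lm,(l+1)m]$ and the baseline elsewhere. All these models lie in the class.

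The intervals are disjoint and $\chi_m^2\le\chi_{3m}^2$. Hence the second moment of the likelihood ratio is
$$1+\frac{\chi_m^2}{J'}\le1+\frac{2m}n\Big(\frac n{m\alpha}\Big)^{1/4}\le1+\alpha^{-1/4}.$$
The event $\{\hat k\ne0\}$ has probability at most $\alpha$ under the baseline and at least $1-\alpha$ under the mixture. The Cauchy–Schwarz inequality gives $(1-\alpha)^2\le\alpha+\alpha^{3/4}$, which is false for $\alpha\le1/20$. ∎

## References

Bai, Y. and Safikhani, A. (2023). A unified framework for change point detection in high-dimensional linear models. *Statistica Sinica* **33**. arXiv:2207.09007.

Baranowski, R., Chen, Y. and Fryzlewicz, P. (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society, Series B* **81** 649–672.

Bass, H. (1992). The Ihara–Selberg zeta function of a tree lattice. *International Journal of Mathematics* **3** 717–797.

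Cho, H., Kley, T. and Li, H. (2025). Detection and inference of changes in high-dimensional linear regression with non-sparse structures. *Journal of the Royal Statistical Society, Series B*.

Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. arXiv:2507.02552.

Csikvári, P. and Szegedy, B. (2018). On Sidorenko's conjecture for determinants and Gaussian Markov random fields. arXiv:1801.08425.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366.

Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2020). Inference on the change point for high dimensional dynamic graphical models. arXiv:2005.09711.

Kaul, A., Zhang, H., Tsampourakis, K. and Michailidis, G. (2023). Inference on the change point under a high dimensional covariance shift. *Journal of Machine Learning Research* **24** 1–68.

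Li, W., Wang, D. and Rinaldo, A. (2023). Divide and conquer dynamic programming: An almost linear time change point detection methodology in high dimensions. *Proceedings of Machine Learning Research* **202**.

Liu, B., Zhang, X. and Liu, Y. (2021). Simultaneous change point inference and structure recovery for high dimensional Gaussian graphical models. *Journal of Machine Learning Research* **22** 1–62.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *The Annals of Statistics* **49** 1081–1112.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. *Electronic Journal of Statistics* **17** 1240–1315.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics **1206** 167–241.

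Reale, M., Price, C. and Robertson, B. (2027). Sharp sparsity transitions for dating common mean breaks in panels. arXiv:2612.49789.

Saade, A., Krzakala, F. and Zdeborová, L. (2014). Spectral clustering of graphs with the Bethe Hessian. *Advances in Neural Information Processing Systems* **27**.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *The Annals of Statistics* **51** 1586–1610.

Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* **27** 554–575.

Wang, T. and Samworth, R. J. (2018). High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society, Series B* **80** 57–83.

Wang, X., Liu, B., Zhang, X. and Liu, Y. Efficient oracle-based estimation and inference for multiple change points in high-dimensional Gaussian graphical models. Manuscript.

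Watanabe, Y. and Fukumizu, K. (2009). Graph zeta function in the Bethe free energy and loopy belief propagation. *Advances in Neural Information Processing Systems* **22**.
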